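\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Convergence Proof for Personalized Federated Learning\\ with Contextualized Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \textit{CGPFL} of Tang, Guo and Guo guides personalized models by $K$ server models and re-clusters the clients in every round. Its published convergence proof follows the clusters through a sequence of transition matrices. We replace that argument by a one-page proof that treats a whole round as one inexact projected gradient step. The published statement needs two corrections, and we give a counterexample for each: it is not uniform in the horizon and the solver accuracy unless a client-drift term is added, and it requires a condition on the clustering. Our condition is weaker than the stabilization of clusters on which the original proof relies. Under it, with the original step size and any positive solver tolerance, we prove the original bound with its numerical constants for all large horizons. When the clusters do stabilize, we prove the corrected bound for every horizon. The accompanying generalization bound has a two-line proof.
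\end{abstract}

\section{Introduction}

In personalized federated learning (PFL), every client trains its own model while borrowing information from the others. A common design ties each personalized model to a single server model by a quadratic penalty~\cite{pfedme}. When the clients fall into several latent contexts, one server model may suit none of them. Tang, Guo and Guo~\cite{tgg} therefore proposed \textit{CGPFL}, which keeps $K$ generalized models and assigns the clients to them by $k$-means. Their main result~\cite[Theorem 4.1]{tgg} bounds the mean squared gradient at the generalized models, and the distance from the personalized models to the generalized ones.

The proof of that result is long. It introduces transition matrices between successive clusterings, proves two lemmas about them, and unrolls a recursion for the local steps. It also has two gaps. Smoothness is applied to averaged displacements, which loses the client drift, and the stabilization of the clusters is argued only informally.

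In this paper, we follow the $N$ models held by the clients instead of the $K$ models held by the server. Averaging within contexts is then an orthogonal projection, and the objective does not depend on the clustering. Comparing the new clustering with the old one and expanding a square gives the descent inequality, whether or not any client has moved.

Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the convergence theorem, corrected as described in the abstract. It uses one triangle-inequality estimate, one descent inequality and a telescoping sum. It also covers clusters that never stabilize.
\item We show by two scalar examples that the uncorrected statement is false. The first forces the drift term, and the second forces a condition on the clustering.
\item We derive the generalization bound~\cite[Theorem 4.2]{tgg}, in a stronger deterministic form, directly from its hypothesis.
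\end{itemize}

\section{Related Work}

Analyses of clustered federated learning usually control how the assignments change. \textit{IFCA}~\cite{ifca} and \textit{Federated-Clustering}~\cite{werner} assume separated clusters. \textit{WeCFL}~\cite{wecfl} clusters the local models by $k$-means, and its analysis assumes convex losses, bounded gradients and steps limited by the distance to the centroid. We use none of these assumptions. Our viewpoint is that of Roulet \textit{et al.}~\cite{roulet}, who use $k$-means as the projection in a projected gradient method and prove a recovery result for least squares. The descent inequality is an inexact version of the standard sufficient-decrease argument for projection onto a nonconvex set; see Attouch \textit{et al.}~\cite{abs}.

Among PFL methods, the closest is \textit{pFedMe}~\cite{pfedme}, which corresponds to $K=1$ and whose analysis is adapted in~\cite{tgg}. Its nonconvex bound does contain a drift term of order $T^{-2/3}$, and our estimate for the personalized models follows its approach. Mishchenko \textit{et al.}~\cite{mhr} study inexact gradient methods for the same Moreau-envelope objective, without clustering. Bounding the drift in terms of itself, rather than unrolling a recursion, is a device used for squared norms by Wang \textit{et al.}~\cite{fednova}. Our first example is a small instance of the known lower-bound constructions for local methods~\cite{scaffold,woodworth,glasgow}. What we add is the combination of these ideas into a direct proof for \textit{CGPFL}. We know of no proof of its theorem other than the argument in~\cite{tgg}.

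\section{Problem Formulation}

Client $i\in[N]$ has a loss $f_i:\R^d\to\R$. Given a generalized model $\omega$, its ideal personalized model $\hat\theta_i(\omega)$ attains the minimum in the Moreau envelope
\[
M_i(\omega)=\min_\theta\Big\{f_i(\theta)+\frac\lambda2\norm{\theta-\omega}^2\Big\}.
\]
We put $g_i=\frac{2}{\lambda N}M_i$, so that
\begin{equation}\label{eq:grad}
\nabla g_i(\omega)=\frac2N\big(\omega-\hat\theta_i(\omega)\big).
\end{equation}
This is the client gradient used in the algorithm and the proof of~\cite{tgg}, where it is written $\nabla G_i$. If $f_i$ is $L$-smooth and $\lambda>L$, then $\hat\theta_i$ is well defined, \eqref{eq:grad} holds, and $g_i$ is $\frac{2L}{N(\lambda-L)}$-smooth~\cite[Lemma 1]{mhr}. Our convergence proof uses only~\eqref{eq:grad} and the assumptions below.

In round $t$, the clients are partitioned into nonempty labelled contexts $C_1^t,\dots,C_K^t$. Context $k$ has the model $\omega_k^t$ and the objective
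\[
G_k^t=\frac1{|C_k^t|}\sum_{i\in C_k^t}g_i .
\]
We write $x_i^t=\omega_k^t$ for $i\in C_k^t$, and $X^t=[x_1^t,\dots,x_N^t]$. The linear map $\Pi^t$ replaces each column of a $d\times N$ matrix by the mean of the columns in its context. In particular, $\Pi^tX^t=X^t$.

\section{Analysis of \textit{CGPFL}}

\subsection{\textit{CGPFL}: Algorithm}

Fix $0<\alpha\le1$, $\beta>0$ and an integer $R\ge1$. Round $t$ has three steps.
\begin{enumerate}
\item Client $i$ starts from $x_{i,0}^t=x_i^t$. For $r=0,\dots,R-1$, it computes an approximation $\tilde\theta_{i,r}^t$ of $\hat\theta_i(x_{i,r}^t)$ and sets
\[
x_{i,r+1}^t=x_{i,r}^t-\beta\,\tfrac2N\big(x_{i,r}^t-\tilde\theta_{i,r}^t\big).
\]
\item The server clusters the uploads $Y^t=[x_{1,R}^t,\dots,x_{N,R}^t]$ into $C_1^{t+1},\dots,C_K^{t+1}$. The routine is left open in~\cite{tgg}, with $k$-means++~\cite{kmeanspp} as the suggested choice.
\item The server sets $\omega_k^{t+1}=(1-\alpha)\omega_k^t+\frac{\alpha}{|C_k^{t+1}|}\sum_{i\in C_k^{t+1}}x_{i,R}^t$.
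\end{enumerate}
Put $V^t=(1-\alpha)X^t+\alpha Y^t$. If no client changes its label, then $X^{t+1}=\Pi^tV^t$.

\subsection{Convergence Analysis}

\noindent\textbf{Definition 1} (accuracy) \textit{The local solver is $\delta$-accurate if $\E\sum_i\norm{\tilde\theta_{i,r}^t-\hat\theta_i(x_{i,r}^t)}^2\le N\delta^2$ for all $r,t$.}

\smallskip
As in~\cite{tgg}, the solver enters the analysis only through $\delta$. The next three assumptions are also from that paper. We apply $L_G$ to each client's function, as its treatment of the local steps requires. All constants are independent of the horizon $T$, and we take $L_G,\rho_\Omega,\rho_g>0$.

\smallskip
\noindent\textbf{Assumption 1} (smoothness) \textit{Each $\nabla g_i$ is $L_G$-Lipschitz.}

\smallskip
\noindent\textbf{Assumption 2} (diversity within contexts) \textit{For all $k,t$,}
\[
\frac1{|C_k^t|}\sum_{i\in C_k^t}\norm{\nabla g_i(\omega_k^t)-\nabla G_k^t(\omega_k^t)}^2\le\delta_G^2 .
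\]

\noindent\textbf{Assumption 3} (boundedness) \textit{For all $t$, $\sum_k\norm{\omega_k^t}^2\le\rho_\Omega^2$ and $\sum_k\norm{\nabla G_k^t(\omega_k^t)}^2\le\rho_g^2$.}

\smallskip
The proof in~\cite{tgg} also uses that the labels stop changing after a few rounds. This does not follow from Assumptions 1--3 (Section~\ref{sec:labels}). We replace it by a weaker condition.

\smallskip
\noindent\textbf{Assumption 4} (re-clustering is no worse than keeping the labels) \textit{There is an integer $\tau\ge0$ such that, for all $t\ge\tau$,}
\begin{equation}\label{eq:mono}
\norm{X^{t+1}-V^t}_F\le\norm{\Pi^tV^t-V^t}_F .
\end{equation}

Assumption 4 holds in each of the following situations.
\begin{itemize}
\item The labels are constant from round $\tau$ on. Then~\eqref{eq:mono} is an equality.
\item We have $\alpha=1$, as in the experiments of~\cite{tgg}, and the server uses exact $k$-means or Lloyd's iteration started from the old partition. Here~\eqref{eq:mono} says that, on the current uploads, the new partition has no larger $k$-means cost than the old one. So $\tau=0$ works even if the partition changes forever.
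\item The server uses any routine and any $\alpha$, but keeps the old labels whenever the proposed ones violate~\eqref{eq:mono}. Again $\tau=0$.
\end{itemize}

The two quantities to be bounded are
\[
\cG_T=\frac1{KT}\sum_{t<T}\sum_k\E\norm{\nabla G_k^t(\omega_k^t)}^2,
\qquad
\cP_T=\frac1{NT}\sum_{t<T}\sum_i\E\norm{\tilde\theta_{i,0}^t-x_i^t}^2 .
\]
Let $\Delta_G>0$ be a constant upper bound on $\frac1K\E\sum_k[G_k^\tau(\omega_k^\tau)-G_k^T(\omega_k^T)]$; one exists by Assumption 3. (In~\cite{tgg}, $\Delta_G$ is the decrease itself, counted from round $0$. We use a bound because $\Delta_G$ enters the step size.) Put
\[
\hat\alpha_0=\min\Big\{\frac{8\alpha^2\rho_\Omega^2}{K\Delta_G},\ \sqrt{\frac43}\,\frac{\alpha\rho_\Omega}{\rho_g},\ \frac{\alpha}{\sqrt{416}\,L_G}\Big\},\qquad
a_T=\frac{\alpha^2\rho_\Omega^2/K}{\hat\alpha_0^2T},\qquad
b_T=\sqrt{\frac{26(\rho_\Omega^2/K)L_G^2\delta^2}{NKRT}} .
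\]
The claim in~\cite{tgg} is $\cG_T=\mathcal O(B_T)$, where
\[
B_T=48a_T+80b_T+\frac{52\delta^2}{KN}.
\]
That statement only bounds $\beta$ from above, but the iterates freeze as $\beta\to0$, so a step size has to be chosen. We take the one chosen in the original proof:
\begin{equation}\label{eq:step}
\beta R=\min\Big\{\frac{\hat\alpha_0}{\alpha},\ \Big(\frac{NR\rho_\Omega^2}{26L_G^2\delta^2T}\Big)^{1/4}\Big\},
\end{equation}
where the second entry is infinite if $\delta=0$.

\medskip
\noindent\textbf{Theorem 4.1} (Convergence of \textit{CGPFL}) \textit{Let Assumptions 1--4 hold, let the solver be $\delta$-accurate, and let $\beta$ be given by~\eqref{eq:step}.}
\begin{itemize}
\item \textit{Generalized models. If $\delta>0$, then}
\begin{equation}\label{eq:large}
\cG_T\le B_T\qquad\textit{for all sufficiently large }T.
\end{equation}
\textit{If the labels are constant from round $\tau$ on, then for every $\delta\ge0$ and every $T\ge1$,}
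\begin{equation}\label{eq:all}
\cG_T\le\Big(1+\frac\tau{36}\Big)B_T+12\beta^2(R-1)^2L_G^2\delta_G^2 .
\end{equation}
\item \textit{Personalized models. With $\sigma=\lambda N\delta_G/2$, for every $T\ge1$,}
\begin{equation}\label{eq:pers}
\cP_T\le\frac{KN^2}{2}\,\cG_T+2\Big(\frac{\sigma^2}{\lambda^2}+\delta^2\Big).
\end{equation}
\end{itemize}

\noindent\textbf{Remark 4.1} If $\mathcal O(\cdot)$ refers to $T\to\infty$ with $\delta>0$ fixed, then~\eqref{eq:large} is the published bound with implied constant $1$. If $R=1$ or $\delta_G=0$, then~\eqref{eq:all} gives the published bound at every horizon. In general its last term cannot be dropped (Section~\ref{sec:drift}). Inequality~\eqref{eq:master} below is an explicit bound at every horizon for changing clusters too. With $\beta$ of order $T^{-1/3}$, it gives $\cG_T\le48\delta^2/(KN)+\mathcal O(T^{-2/3})$.

Inequality~\eqref{eq:pers} is the published estimate $\mathcal O(\cG_T)+\mathcal O(\delta_G^2/\lambda^2+\delta^2)$ with its constants written out. Here $\sigma$ is the diversity $\delta_G$ measured on the envelopes $M_i$, which is the normalization of~\cite{pfedme}, the source of that estimate. The factors of $N$ are forced by~\eqref{eq:grad}. The proof of the theorem is in Appendix~\ref{app:conv}.

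\subsection{Generalization Error}

Client $i$ holds $m_i$ samples from a distribution $D_i$, and $m=\sum_im_i$. Let $\cL_D$ be the risk under $D$, and let $\cH$ be the hypothesis class.

\smallskip
\noindent\textbf{Definition 2} (complexity) \textit{$\lambda_\cH(D)$ is the supremum, over $h_1,h_2\in\cH$, of the mean of $|h_1(x)-h_2(x)|$ under $D$.}

\smallskip
\noindent\textbf{Theorem 4.2} (Generalization error) \textit{Suppose, as in~\cite[Theorem 4.2]{tgg}, that $|\cL_{D_i}(h_1)-\cL_{D_i}(h_2)|\le B\lambda_\cH(D_i)$ for all $i$ and all $h_1,h_2\in\cH$. Then any $\hat h_1,\dots,\hat h_N\in\cH$ satisfy}
\begin{equation}\label{eq:gen}
\sum_i\frac{m_i}{m}\Big\{\cL_{D_i}(\hat h_i)-\inf_{h\in\cH}\cL_{D_i}(h)\Big\}\le B\sum_i\frac{m_i}{m}\lambda_\cH(D_i).
\end{equation}

\noindent\textbf{Remark 4.2} The bound in~\cite{tgg} has the same left side. Its right side is twice that of~\eqref{eq:gen} plus four nonnegative terms: two square roots, a clustering cost and a discrepancy. It therefore holds with probability one, and its terms that depend on $K$ are not needed. The proof is in Appendix~\ref{app:gen}.

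\section{Counterexamples}

Both examples have $d=1$, $N=2$, $\lambda=1$, $L=\frac12$ and $L_G=1$. Thus $g_i=M_i$, and the normalization plays no role. The local problems are solved exactly, so the solver is $\delta$-accurate for every $\delta\ge0$. We allow any $\beta\in(0,1]$, which includes every step size permitted in~\cite{tgg}.

\subsection{The Effect of Client Drift}\label{sec:drift}

Let $K=1$, $R=2$, $\alpha=1$ and $\omega^0=1$. On $[-2,3]$, put $f_1(\theta)=\theta^2/4+3\theta/2$ and $f_2(\theta)=-\theta$. Extend both to $\R$ so that they are $\frac12$-smooth, Lipschitz and bounded below. Then $g_i'=f_i'\circ\hat\theta_i$ is bounded, so Assumption 2 holds. On $[-1,2]$,
\[
g_1'(\omega)=\omega/3+1,\qquad g_2'(\omega)=-1,\qquad G_1'(\omega)=\omega/6 .
\]
A round that starts in $[0,1]$ evaluates gradients only in $[-1,2]$, and it gives
\[
\omega^{t+1}=\omega^t-q(\omega^t-\bar\omega),\qquad
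q=\frac{\beta(6-\beta)}{18}\le\frac\beta3,\qquad
\bar\omega=\frac{3\beta}{6-\beta}\in\Big[\frac\beta2,1\Big].
\]
Hence $\omega^t=\bar\omega+(1-q)^t(1-\bar\omega)$, and
\[
\max\{\beta/2,\ 1-\beta t/3\}\le\omega^t\le1 .
\]
Assumptions 1--4 hold with $\tau=0$ and $\rho_\Omega=\rho_g=\Delta_G=1$. If $\beta\ge T^{-1/3}$, every iterate is at least $T^{-1/3}/2$. Otherwise, at least $T^{1/3}$ of the first $T$ iterates are at least $2/3$. In both cases,
\[
\cG_T\ge T^{-2/3}/144 .
\]
However, $B_T=\mathcal O(1/T)$ whenever $\delta\le T^{-1/2}$. So no choice of step size gives $\cG_T\le CB_T$ with $C$ independent of $T$ and $\delta$.

The step that fails in~\cite{tgg} bounds the context mean of the gradient changes by $L_G$ times the norm of the context mean of the displacements. Displacements can cancel when the gradient changes do not.

\subsection{The Effect of Labels}\label{sec:labels}

Let $K=2$, $R=1$, $\alpha=\frac12$, $f_1(\theta)=(\theta-1)^2/4$ and $f_2(\theta)=(\theta+1)^2/4$. Then $g_1'(\omega)=(\omega-1)/3$ and $g_2'(\omega)=(\omega+1)/3$. Start both models at $0$, and use $k$-means++ with the clusters numbered in seeding order.

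Suppose that $x_1^t=-x_2^t=v\in[0,1)$. The uploads $\pm(v+\beta(1-v)/3)$ are distinct, so the routine returns the two singletons. Its first seed is uniform, so the labels are exchanged with probability $\frac12$. The next value of $v$ is $v+\beta(1-v)/6$ if the labels are kept, and $\beta(1-v)/6\le\frac16$ if they are exchanged. Thus $v$ stays in $[0,1)$, and Assumptions 1--3 hold with $\delta_G=0$.

At the start and after every exchange, both gradients have magnitude at least $5/18$. Hence $\cG_T\ge\frac12(5/18)^2$ for all $T$ and $\beta$, whereas $B_T\to13\delta^2$, which can be arbitrarily small. Some condition on the clustering is therefore necessary, even for~\eqref{eq:large}.

\section{Conclusion}

A round of \textit{CGPFL} is an inexact projected gradient step, and this gives a short proof of its convergence with no analysis of how the clusters evolve. The published bound holds for large horizons at any positive solver tolerance. For stable clusters it holds at all horizons once a necessary drift term is added. We make no claim for clustering routines that violate~\eqref{eq:mono} indefinitely, but the server can exclude this with one comparison per round.

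\appendix

\section{Analysis of Convergence}\label{app:conv}

\subsection{The Iterates of Model Parameters}

Give client $i$ a weight $w_i$. To prove~\eqref{eq:large}, take $w_i=1$. To prove~\eqref{eq:all}, take $w_i=1/|C_k^\tau|$ for $i\in C_k^\tau$. The total weight $W$ is $N$ or $K$, respectively. For $d\times N$ matrices, use the inner product $\langle Z,Z'\rangle=\sum_iw_i\langle z_i,z_i'\rangle$ and its norm. The function $\Phi(Z)=\sum_iw_ig_i(z_i)$ then has the $L_G$-Lipschitz gradient $\nabla\Phi(Z)=[\nabla g_i(z_i)]_i$.

Fix a round $t\ge\tau$ and omit its index. Write $X^+=X^{t+1}$ and $A=\nabla\Phi(X)$. Inequality~\eqref{eq:mono} holds in the weighted norm: for the first weights it is unchanged, and for the second $X^+=\Pi V$. The weights are constant on each context, so $\Pi$ is an orthogonal projection. Each context has total weight at least $1$, which gives the first inequality below. The second is Pythagoras' theorem with Assumption 2:
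\begin{equation}\label{eq:pyth}
\sum_k\norm{\nabla G_k(\omega_k)}^2\le\norm{\Pi A}^2,\qquad
\norm{A}^2\le\norm{\Pi A}^2+W\delta_G^2 .
\end{equation}

Let $X_r=[x_{i,r}]_i$ and $H_r=\frac2N[x_{i,r}-\tilde\theta_{i,r}]_i$, so that $X_{r+1}=X_r-\beta H_r$. With $H=\frac1R\sum_{r<R}H_r$ and $\gamma=\alpha\beta R$, we have $V=X-\gamma H$. Finally, let
\[
\varepsilon=\frac1R\sum_{r<R}\norm{H_r-\nabla\Phi(X_r)} .
\]
By~\eqref{eq:grad}, Definition 1, Jensen's inequality and $w_i\le1$, we have $\E\varepsilon^2\le4\delta^2/N$.

\subsection{Convergence Rate}

Up to~\eqref{eq:master}, the step size only needs to satisfy $\beta RL_G\le\frac1{20}$, which~\eqref{eq:step} implies. Put $\kappa=\beta(R-1)L_G\le\frac1{20}$.

\paragraph{Local steps.}
Let $u=\frac1R\sum_{r<R}\norm{H_r-A}$, so that $\norm{H-A}\le u$. For $r<R$,
\[
\norm{X_r-X}\le\beta\sum_{j<r}\norm{H_j}\le\beta(R-1)\norm{A}+\beta Ru .
\]
Smoothness gives $u\le\varepsilon+\kappa\norm{A}+u/20$. Since $2(20/19)^2\le9/4$,
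\begin{equation}\label{eq:u}
u^2\le\tfrac94\big(\varepsilon^2+\kappa^2\norm{A}^2\big).
\end{equation}

\paragraph{Server step.}
Let $D=X^+-X$. Since $\Pi X=X$, inequality~\eqref{eq:mono} reads $\norm{D+\gamma H}\le\gamma\norm{H-\Pi H}$. Squaring it gives
\[
\langle H,D\rangle+\frac{\norm D^2}{2\gamma}\le-\frac\gamma2\norm{\Pi H}^2 .
\]
Now use smoothness with $L_G\le\frac1{3\gamma}$, and then $u\norm D\le\frac{\norm D^2}{3\gamma}+\frac{3\gamma}4u^2$:
\begin{equation}\label{eq:desc}
\Phi(X^+)-\Phi(X)\le\langle H,D\rangle+u\norm D+\frac{\norm D^2}{6\gamma}
\le-\frac\gamma2\norm{\Pi H}^2+\frac{3\gamma}4u^2 .
\end{equation}

\paragraph{Summation.}
By~\eqref{eq:desc},
\[
\norm{\Pi A}^2\le2\norm{\Pi H}^2+2u^2\le\frac4\gamma\big(\Phi(X)-\Phi(X^+)\big)+5u^2 .
\]
By~\eqref{eq:pyth}, \eqref{eq:u} and $\frac{45}4\kappa^2\le\frac1{16}$, we have $5u^2\le\frac1{16}\norm{\Pi A}^2+\frac{45}4(\varepsilon^2+\kappa^2W\delta_G^2)$. Therefore
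\[
\sum_k\norm{\nabla G_k(\omega_k)}^2\le\norm{\Pi A}^2\le\frac{64}{15\gamma}\big(\Phi(X)-\Phi(X^+)\big)+12\big(\varepsilon^2+\kappa^2W\delta_G^2\big).
\]
This holds on every sample path. Sum over $\tau\le t<T$, bound each earlier round by $\rho_g^2$, and take expectations. For any $\Delta\ge0$ with $\E[\Phi(X^\tau)-\Phi(X^T)]\le K\Delta$, we obtain
\begin{equation}\label{eq:master}
\cG_T\le\frac{\tau\rho_g^2}{KT}+\frac{5\Delta}{\gamma T}+\frac{48\delta^2}{KN}+\frac{12W}{K}\kappa^2\delta_G^2 .
\end{equation}
If $T\le\tau$, the first term alone is a bound.

\paragraph{Proof of~\eqref{eq:large}.}
All $x_i^t$ lie in the ball of radius $\rho_\Omega$, on which the $g_i$ are bounded. So $\Delta$ can be chosen independently of $T$. For $\delta>0$, the step~\eqref{eq:step} has order $T^{-1/4}$, so $\gamma T\to\infty$ and $\kappa\to0$. The right side of~\eqref{eq:master} thus tends to $48\delta^2/(KN)$, while $B_T\ge52\delta^2/(KN)$.

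\paragraph{Proof of~\eqref{eq:all}.}
Here $W=K$ and $\Phi(X^t)=\sum_kG_k^t(\omega_k^t)$ for $t\ge\tau$, so we may take $\Delta=\Delta_G$. The definition of $\hat\alpha_0$, the inequality $\gamma\le\hat\alpha_0$ and~\eqref{eq:step} give
\[
\frac{\rho_g^2}{KT}\le\frac43a_T\le\frac{B_T}{36},\qquad
\frac{5\Delta_G}{\gamma T}\le\frac{40\alpha^2\rho_\Omega^2}{K\gamma^2T}=40\max\{a_T,b_T\}.
\]
Substituting these into~\eqref{eq:master} proves~\eqref{eq:all}.

\paragraph{Proof of~\eqref{eq:pers}.}
In every round, \eqref{eq:grad} gives
\[
\norm{\tilde\theta_{i,0}-x_i}^2\le2\norm{\tilde\theta_{i,0}-\hat\theta_i(x_i)}^2+\frac{N^2}2\norm{\nabla g_i(x_i)}^2 .
\]
Assumption 2 and $|C_k|\le N$ give $\frac1N\sum_i\norm{\nabla g_i(x_i)}^2\le\sum_k\norm{\nabla G_k(\omega_k)}^2+\delta_G^2$. Averaging over $i$ and $t$ and taking expectations yields $\cP_T\le2\delta^2+\frac{N^2}2(K\cG_T+\delta_G^2)$, which is~\eqref{eq:pers}. \qed

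\section{Proof of Generalization Bound}\label{app:gen}

By hypothesis, $\cL_{D_i}(\hat h_i)-\cL_{D_i}(h)\le B\lambda_\cH(D_i)$ for every $h\in\cH$. Take the supremum over $h$, multiply by $m_i/m$ and sum over $i$. \qed

\end{document}
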